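# The mistake exponent of maximum-margin refitting in every fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how many mistakes an online linear classifier can make when it is refitted to all observed examples after each mistake. Dinh, Bae, Park and Bae use such a rule, with logistic regression, to screen crowdsourced product ideas. We consider bounded data separable with margin $\gamma$, and take each refit to be the maximum-margin classifier, which is the limiting direction of logistic regression on such data. The classical mistake bound is $O(\gamma^{-2})$. We show that the exponent 2 is not attained in any fixed dimension $d\ge2$, and we determine the true one. With $d=2,3,4,5,6,\dots$ input variables and an intercept, it is $1,\frac43,\frac32,\frac53,\frac74,\dots$, and its distance from 2 halves with every two further variables. An explicit construction gives the lower bound up to a constant depending on $d$. The upper bound matches it up to a factor $\gamma^{-o(1)}$.

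## 1. Introduction

The online logistic regression (OLR) algorithm was introduced by Dinh *et al.* [1] to predict whether a firm will adopt an idea, given six measurements of it. After a mistake, OLR runs stochastic gradient descent on every instance observed so far and stores the result in a pool of at most $\theta$ parameter vectors. The regret bound stated in [1] compares OLR with the best vector in its own pool. It does not say how many refits are needed before the pool contains a good vector.

We answer this question for separable data and refits run to their limit, the maximum-margin classifier. The perceptron argument gives $O(\gamma^{-2})$ mistakes, while other learners need only $O(\log(1/\gamma))$ in fixed dimension. We find where refitting lies between these rates. The contributions are as follows.

- First, for each fixed $d\ge2$, we construct data that force $\Omega(\gamma^{-\kappa_{d-2}})$ mistakes, where $\kappa_0=1$, $\kappa_1=4/3$ and $\kappa_{r+2}=1+\kappa_r/2$.
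- Second, we prove an upper bound with the same exponent. It also covers refitting after every example and refitting on mistakes only.
- Third, for six measurements, we show that OLR with exact refits can need a pool of order $\gamma^{-7/4}$ before it holds a separating vector.

Section 2 reviews earlier work. Section 3 gives the model, the main theorem and its three ingredients. Section 4 applies the theorem to OLR, and Section 5 concludes. The proofs are in the Appendix.

## 2. Related work

### 2.1 Logistic regression and maximum margin

Soudry *et al.* [2] proved that on separable data, gradient descent on the logistic loss with a small enough step converges in direction to the maximum-margin solution. Nacson *et al.* [3] gave a counterpart for stochastic gradient descent. These results motivate our model but are not used in the proofs.

Li and Long [4] considered the online maximum-margin algorithm and a relaxation of it, obtaining the perceptron bound of Novikoff [5]. Ho-Nguyen *et al.* [6] recently gave translation-invariant bounds for online large-margin classifiers. These dimension-free bounds are quadratic in $1/\gamma$. Cutting-plane learners achieve logarithmic dependence in fixed dimension [7, 8], but they do not predict with the maximum-margin classifier. We know of no earlier determination of its exponent in fixed dimension.

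### 2.2 Caps of convex bodies

Our upper bound borrows two ideas from convex approximation. The comparison of nearby caps comes from economic cap coverings [9, 10]. The combination of primal and dual volume counts appears in Arya *et al.* [11]. Our lower bound uses tangent planes of a paraboloid, ordered along the Hilbert curve [12]. One base case uses a recursive order similar in spirit to the space-time traversals of Frigo and Strumpen [13]. Table 1 compares the mistake bounds.

Table 1. Mistake bounds for fixed $d\ge2$

| Learner | Mistakes | Source |
|---|---|---|
| Cutting-plane learners | $O(\log(1/\gamma))$ | [7, 8] |
| Perceptron, maximum-margin learners | $O(\gamma^{-2})$ | [4–6] |
| Maximum-margin refitting on all data | $\gamma^{-\kappa_{d-2}+o(1)}$ in the worst case | This paper |

## 3. Mistakes of maximum-margin refitting

We proceed in three steps. We translate runs of the learner into chains of affine functions, construct long chains, and bound the length of every chain.

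Throughout, $|\cdot|$ is the Euclidean norm. The constants $c,C>0$ and those hidden in $O(\cdot)$, $\lesssim$ and $\gtrsim$ depend only on the dimension.

### 3.1 The learner

**Definition 1 (Margin)**

An example is a pair $(x,y)$ with $x\in\mathbb R^d$, $|x|\le1$ and $y\in\{-1,1\}$. A parameter vector $\beta=(b,w)\in\mathbb R\times\mathbb R^d$ has score $\beta(x)=b+\langle w,x\rangle$, and it makes a mistake if $y\beta(x)\le0$. A sequence has margin $\gamma$ if some $\beta^*$ with $|\beta^*|=1$ satisfies $y\beta^*(x)\ge\gamma$ on all its examples.

**Definition 2 (Fit)**

Fix $\nu\in\{0,1\}$ and let $\|\beta\|_\nu^2=\nu b^2+|w|^2$. For a set $\Omega$ of examples, $\mathrm{fit}(\Omega)$ is any minimizer of $\|\beta\|_\nu$ subject to $y\beta(x)\ge1$ on $\Omega$. We set $\mathrm{fit}(\varnothing)=0$.

The choice $\nu=1$ gives the limiting direction of logistic regression. The choice $\nu=0$ gives the usual hard-margin support vector machine.

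---

**Algorithm 1** Refit

1. $\Omega\leftarrow\varnothing$, $\beta\leftarrow0$
2. **FOR** each example $(x,y)$ **DO**
3. &emsp;add $(x,y)$ to $\Omega$
4. &emsp;**IF** $y\beta(x)\le0$ **THEN** $\beta\leftarrow\mathrm{fit}(\Omega)$
5. **ENDFOR**

---

Let $M_d(\gamma)$ be the largest number of mistakes of Algorithm 1 on a sequence with margin $\gamma$. More generally, a *refitting learner* predicts with the fit of a set of past examples that only grows and contains all its past mistakes.

### 3.2 Chains

Let $U_r=[-1,1]^r$. For an affine function $f$, write $\|f\|_S=\max_S|f|$ and $\|f\|=\|f\|_{U_r}$. Thus $\|f\|$ is the $\ell_1$ norm of the coefficients of $f$.

**Definition 3 (Chain)**

An $(r,\delta)$-chain is a list of affine functions $f_1,\dots,f_N$ on $U_r$, with witnesses $u_k\in U_r$ and times $0\le\tau_1\le\dots\le\tau_N\le1$, such that for all $k<l$,

$$f_k(u_k)\ge f_l(u_k)+\delta,\qquad \|f_k-f_l\|^2\le\tau_l-\tau_k. \tag{3.1}$$

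Let $L_r(\delta)$ be the greatest length of such a chain.

For example, when $r=0$ the functions are constants that decrease by at least $\delta$ within a range of length 1. The choice $f_k=-(k-1)\delta$, $\tau_k=(k-1)\delta$ shows that $L_0(\delta)=\lfloor1/\delta\rfloor+1$. In every dimension, (3.1) gives $L_r(\delta)\le1+\delta^{-2}$, which is the perceptron bound.

**Lemma 1** For $d\ge2$ and all small enough $\gamma$,

$$L_{d-2}(C\gamma)\le M_d(\gamma)\lesssim\log(1/\gamma)\,L_{d-2}(c\gamma).$$

The upper bound holds for every refitting learner.

### 3.3 Length of a chain

The exponents $\kappa_r$ from Section 1 have the closed form

$$\kappa_r=\begin{cases}2-2^{-r/2}& r\text{ even},\\[2pt] 2-\tfrac23\,2^{-(r-1)/2}& r\text{ odd}.\end{cases}$$

**Lemma 2** For $r\ge0$ and $0<\delta\le1$, we have $L_r(\delta)\gtrsim\delta^{-\kappa_r}$.

Dimensions enter in pairs because the second condition in (3.1) describes a Hölder-$\frac12$ path. Such a path can fill a square but not a three-dimensional cube.

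**Lemma 3** Let $0<\delta\le1/2$ and $\Lambda>0$, and let $m$ exceed a constant depending on $r$. Then

$$L_1(\delta)\lesssim\frac{L_0(\delta/2)}{\Lambda}+\log^3(1/\delta)\left[\frac{m\Lambda^2}{\delta^2}+m\,L_1(m\delta)\right], \tag{3.2}$$

and for $r\ge2$,

$$L_r(\delta)\lesssim\frac{L_{r-2}(\delta/2)}{\Lambda}+\log^3(1/\delta)\left[\frac{m\Lambda}{\delta^2}+m^{3/2}L_r(m\delta)\right]. \tag{3.3}$$

These lemmas yield the main result.

**Theorem 1** Fix $d\ge2$, $\nu\in\{0,1\}$ and $\varepsilon>0$. There are constants $c_d,C_{d,\varepsilon}>0$ such that for all small enough $\gamma$,

$$c_d\,\gamma^{-\kappa_{d-2}}\le M_d(\gamma)\le C_{d,\varepsilon}\,\gamma^{-\kappa_{d-2}-\varepsilon}.$$

The upper bound holds for every refitting learner.

The Appendix proves the three lemmas and then Theorem 1.

## 4. Numerical values and the size of the pool

Table 2 lists the first exponents. The model of [1] has $d=6$.

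Table 2. Mistake exponent by number of input variables

| $d$ | 2 | 3 | 4 | 5 | **6** | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|
| $\kappa_{d-2}$ | 1 | 4/3 | 3/2 | 5/3 | **7/4** | 11/6 | 15/8 | 23/12 |

OLR differs from Algorithm 1 in predicting with a random member of its pool. It starts from a fit to one example. The sampling weights are positive and change only at mistakes, and each mistake adds a refit if the pool has fewer than $\theta$ vectors. By *OLR with exact refits* we mean this rule with the fit of Definition 2 for $\nu=1$, and with the loss threshold of [1] set to 1, so that mistakes are as in Definition 1.

**Corollary 1** Fix $d\ge2$, let $\gamma$ be small enough, and let $\theta\le c_d\gamma^{-\kappa_{d-2}}$. An adversary who observes the mistakes can present a sequence with margin $\gamma$ on which, almost surely, OLR with exact refits fills its pool and no vector in the pool separates the sequence.

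A vector with no mistakes exists for these data, so a regret bound against the pool does not ensure that they have been learned. The corollary is asymptotic, and we make no claim about the data set of [1].

## 5. Conclusions and future work

This paper determined the worst-case mistake exponent of maximum-margin refitting on bounded separable data, for each fixed number $d\ge2$ of input variables. The exponent is always below 2, but it approaches 2 exponentially fast in $d$.

Two questions remain. The first is whether the factor $\gamma^{-\varepsilon}$ can be removed. The second concerns learners that keep only their mistakes. Our upper bound covers them, but our construction steers the fit with correctly classified examples, which OLR retains. Their exponent may therefore be smaller.

## References

[1] T.-C. Dinh, H. Bae, J. Park, J. Bae. A framework to discover potential ideas of new product development from crowdsourcing application. arXiv, 2015.

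[2] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 2018.

[3] M. S. Nacson, N. Srebro, D. Soudry. Stochastic gradient descent on separable data: exact convergence with a fixed learning rate. *AISTATS*, 2019.

[4] Y. Li, P. M. Long. The relaxed online maximum margin algorithm. *Machine Learning*, 2002.

[5] A. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

[6] N. Ho-Nguyen, F. Kılınç-Karzan, E. Nguyen, L. Shen. Efficient online large-margin classification via dual certificates. arXiv:2509.19670.

[7] W. Maass, G. Turán. How fast can a threshold gate learn? In *Computational Learning Theory and Natural Learning Systems*, 1994.

[8] G. Guruganesh, A. Liu, J. Schneider, J. Wang. Margin-independent online multiclass learning via convex geometry. arXiv:2111.08057.

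[9] G. Ewald, D. G. Larman, C. A. Rogers. The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. *Mathematika*, 1970.

[10] I. Bárány, D. G. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 1988.

[11] S. Arya, G. D. da Fonseca, D. M. Mount. Polytope approximation and the Mahler volume. *SODA*, 2012.

[12] D. Hilbert. Über die stetige Abbildung einer Linie auf ein Flächenstück. *Math. Ann.*, 1891.

[13] M. Frigo, V. Strumpen. Cache oblivious stencil computations. *ICS*, 2005.

# Appendix

### Proof of Lemma 1

Put $r=d-2$.

**From a chain to examples.** Let $R=\sqrt{r+4}$ and $\delta=9R\gamma\le1$. Take an $(r,\delta)$-chain of length $N$, and subtract $f_1$ from every function, so that $\|f_k\|\le1$. Write $f_k(u)=\langle g_k,u\rangle+f_k(0)$ and define vectors in $\mathbb R^d$ by

$$q_k=(g_k,f_k(0),1),\qquad w_k=\frac{3R}{\delta}e^{\tau_k}\frac{q_k}{|q_k|},\qquad x_k=\frac1R\Big(-u_k,\,-1,\,f_k(u_k)-\frac\delta2\Big).$$

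Then $1\le|q_k|\le\sqrt2$, $1<|w_k|\le1/\gamma$ and $|x_k|\le1$.

Radial projection onto the unit ball is 1-Lipschitz. Hence for $k\le l$, the cosine of the angle between $q_k$ and $q_l$ is at least $1-(\tau_l-\tau_k)/2\ge e^{\tau_k-\tau_l}$. This gives

$$\langle w_k,w_l\rangle\ge|w_k|^2\qquad(k\le l). \tag{A.1}$$

Also $\langle x_k,q_l\rangle=(f_k(u_k)-f_l(u_k)-\delta/2)/R$, so

$$\langle x_k,w_k\rangle<0,\qquad \langle x_k,w_l\rangle\ge\tfrac{3}{2\sqrt2}>1\quad(k<l). \tag{A.2}$$

Let *pair $k$* be the example $(w_k/|w_k|^2,+1)$ followed by $(-w_k/|w_k|^2,-1)$. Let *block $k$* be pair $k+1$ followed by $(x_k,+1)$. Present pair 1 and then blocks $1,\dots,N-1$. By (A.1) and (A.2), the vector $(0,w_N)$ satisfies every constraint, so the sequence has margin $\gamma$.

Adding the two constraints of pair $k$ gives $\langle w,w_k\rangle\ge|w_k|^2$. Thus $|w|\ge|w_k|$, and equality forces $w=w_k$ and $b=0$. Moreover, $(0,w_k)$ is feasible for pairs $1,\dots,k$ and for $x_1,\dots,x_{k-1}$. It is therefore the unique fit of any subset of these examples that contains pair $k$.

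Both examples of pair 1 are mistakes, after which $\beta=(0,w_1)$. In block $k$, the vector $(0,w_k)$ classifies the pair correctly and errs on $x_k$, and the refit is $(0,w_{k+1})$. There are $N+1$ mistakes in all.

**From examples to a chain.** Let $\beta_k=(b_k,w_k)$ make the $k$-th mistake of a refitting learner, on the example $(x_k,y_k)$. The feasible sets are convex and nested. So for $k<l$,

$$y_k\beta_k(x_k)\le0,\qquad y_k\beta_l(x_k)\ge1,\qquad \|\beta_l-\beta_k\|_\nu^2\le\|\beta_l\|_\nu^2-\|\beta_k\|_\nu^2. \tag{A.3}$$

Since $\beta^*/\gamma$ is feasible, $\|\beta_k\|_\nu\le1/\gamma$. For $k\ge3$ we also have $\|\beta_k\|_\nu\ge1/2$. When $\nu=1$, any one constraint implies this. When $\nu=0$, it holds because the training set contains both labels after two mistakes.

It therefore suffices to show that $O(L_r(c\gamma))$ indices satisfy $B\le\|\beta_k\|_\nu<2B$, for each $B\in[1/2,1/\gamma]$. If $\nu=1$, each mistake raises the squared norm by at least $1/2$, so in that case we may assume $B\ge8(d+1)$.

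Let $\beta=(b,w)$ be the first vector in this range. The optimality conditions and Carathéodory's theorem give

$$(\nu b,w)=\sum_i\mu_i\,y^i(1,x^i),\qquad\mu_i\ge0,$$

where the sum runs over at most $d+1$ active constraints. Taking the inner product with $\beta$ gives $\sum_i\mu_i\ge B^2$. Taking it with any $\beta_k$ in the range gives $\sum_i\mu_iy^i\beta_k(x^i)\le4B^2$, with nonnegative terms. If $x^\circ$ is the point with the largest $\mu_i$, then $s_k=\beta_k(x^\circ)$ satisfies $|s_k|\le4(d+1)$.

Since $|b_k|\le|s_k|+|w_k|$, it follows that $|w_k|\ge B/4$. Hence $\omega_k=\|w_k\|_\infty$ lies in $[cB,2B]$. By (A.3), for $k<l$,

$$y_k\Big(\frac{s_l}{\omega_l}-\frac{s_k}{\omega_k}\Big)+\Big\langle\frac{w_k}{\omega_k}-\frac{w_l}{\omega_l},\;y_k(x^\circ-x_k)\Big\rangle\ge\frac1{2B}.$$

Split the indices into $O(1)$ sets such that, within each set, $s_k/\omega_k$ varies by at most $1/(4B)$ and all $w_k/\omega_k$ lie on one facet of $[-1,1]^d$. Delete the coordinate that is constant on this facet from $w_k/\omega_k$ and from $y_k(x^\circ-x_k)$. This leaves $q_k,n_k\in\mathbb R^{d-1}$ with

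$$\|n_k\|_\infty\le2,\qquad\langle q_k-q_l,n_k\rangle\ge\frac1{4B}\quad(k<l).$$

Discard the last index of each set, so that $n_k\ne0$. Split again so that all $n_k/\|n_k\|_\infty$ lie on one facet of $[-1,1]^{d-1}$, which is a copy of $U_r$. On this facet, the functions $\langle q_k,\cdot\rangle$ satisfy the first condition of (3.1) with gap $1/(8B)$.

Put $\tau_k=\|\beta_k\|_\nu^2/(4B^2)$. By (A.3),

$$|q_k-q_l|^2\lesssim|w_k-w_l|^2/B^2\lesssim\tau_l-\tau_k.$$

Multiplying the functions by a small constant gives an $(r,c/B)$-chain, and $c/B\ge c\gamma$. ∎

### Proof of Lemma 2

It suffices to construct lists with gap $\delta$, total time $O(1)$ and $\|f_k-f_l\|^2\lesssim\tau_l-\tau_k$. Rescaling the functions and times then changes $\delta$ only by a constant factor. The case $r=0$ was given after Definition 3.

**The case $r=1$.** By monotonicity we may take $\delta=n^{-3}$ with $n=2^j$. Define $p_i=3^{i/2}+\sum_{i'<i}p_{i'}$. The partial sums satisfy

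$$\sum_{i'<i}p_{i'}=2^{i-1}\sum_{i'<i}(\sqrt3/2)^{i'}\le4\cdot2^i.$$

List in lexicographic order all strings

$$(t_j;\ t_{j-1},a_{j-1};\ \dots;\ t_0,a_0),$$

where $t_j$ is an integer in $[0,(8/3)^j)$, and $t_i\in\{0,1,2\}$, $a_i\in\{0,1\}$ for $i<j$. There are between $n^4$ and $2n^4$ strings. To each assign

$$t=\sum_it_i3^i,\qquad a=\sum_ia_ip_i\in[0,4n],\qquad f(u)=\delta(8nau-a^2-t),$$

with witness $a/(4n)$. At this witness, $f$ exceeds the function $f'$ of a later string by

$$\delta\big((a-a')^2+t'-t\big).$$

If the first differing digit is some $t_i$, then $t'-t\ge1$. If it is $a_i$, then $(a-a')^2\ge3^i$ and $t'-t\ge1-3^i$. In both cases the gap is at least $\delta$.

If two strings first differ at level $i$, then $|a-a'|\lesssim2^i$ and $|t-t'|\le3^j|t_j-t_j'|+3^{i+1}$. Using $3^i\le n2^i$ and $\delta3^j|t_j-t'_j|\le1$, we obtain

$$\|f-f'\|^2\lesssim n^{-4}4^i+\delta3^j|t_j-t_j'|.$$

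Between consecutive strings that first differ at level $i$, advance the time by $n^{-4}4^i$, plus $\delta3^j$ if $i=j$. The time between any two strings is then at least the right-hand side above. There are $O(n^46^{-i})$ steps at level $i$, so the total time is $O(1+\sum_i(2/3)^i)=O(1)$. The length is at least $n^4=\delta^{-4/3}$.

**From $r$ to $r+2$.** Take an $(r,\delta)$-chain whose length $N$ satisfies $\delta^{-\kappa_r}\lesssim N\le\delta^{-\kappa_r}$. Let $n$ be the largest power of two with $\delta^2n^4N\le1$.

List $\{0,\dots,n-1\}^2$ as $a_0,\dots,a_{n^2-1}$ in Hilbert order. Consecutive aligned runs of $4^j$ points fill adjacent squares of side $2^j$, so $|a_i-a_{i'}|^2\lesssim|i-i'|$. In lexicographic order of $(k,i)$, define on $U_r\times U_2$

$$f_{k,i}(u,u')=f_k(u)+\delta\big(2n\langle a_i,u'\rangle-|a_i|^2\big),$$

with witness $(u_k,a_i/n)$ and time $\tau_k+(2k+i/n^2)/N$. The gap to a later function is

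$$f_k(u_k)-f_{k'}(u_k)+\delta|a_i-a_{i'}|^2\ge\delta.$$

The squared distance between the added terms is $O(\delta^2n^2|i-i'|)=O(|i-i'|/(n^2N))$. This is at most a constant times the elapsed time, both when $k=k'$ and when $k<k'$. The new length is

$$Nn^2\ge\frac{\sqrt N}{4\delta}\gtrsim\delta^{-1-\kappa_r/2}=\delta^{-\kappa_{r+2}}.\qquad∎$$

### Proof of Lemma 3

We treat $r\ge2$ first and give the changes for $r=1$ at the end. Fix an $(r,\delta)$-chain of length $N$, and write $U=U_r$ and $\Delta=m\delta$. Let $g_k$ be the gradient of $f_k$, and let $h_k=\max_{l\ge k}f_l$.

We count the indices $k<N$. For these define

$$D_k=h_k-f_k,\qquad A_k=\{u\in U:f_k(u)\ge h_{k+1}(u)\},\qquad S_k=\{u\in U:D_k(u)\le\Delta\}.$$

The function $D_k$ is convex, nonnegative and zero at $u_k$. The *cell* $A_k$ and the *section* $S_k\supseteq A_k$ are convex. Since $\|g_k-g_l\|_1\le1$, each cell contains an axis-parallel cube of side $\delta$. On the *half-cell* $(A_k+u_k)/2$, we have $f_k\ge h_{k+1}+\delta/2$.

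We use two extension bounds for an affine function $\varphi$:

$$\varphi(u_k)=0,\ \ \|\varphi\|_{A_k}\le\eta\delta\quad\Longrightarrow\quad|\varphi|\le\eta(\delta+D_k)\ \text{ on }U, \tag{A.4}$$

$$\|\varphi\|_{S_k}\le\Delta/2\quad\Longrightarrow\quad|\varphi|\le\Delta+D_k\ \text{ on }U. \tag{A.5}$$

For (A.4), convexity of $h_{k+1}-f_k$ puts $u_k+(u-u_k)/\rho$ in $A_k$ when $\rho=1+D_k(u)/\delta$. For (A.5), convexity of $D_k$ puts this point in $S_k$ when $\rho=\max\{1,D_k(u)/\Delta\}$, and then $|\varphi(u)|\le(2\rho-1)\Delta/2$.

**Step 1: Large cells.** Let $z$ be a coordinate along which $A_k$ has its greatest extent $V_k$. Choose $u^-,u^+\in A_k$ with $z(u^+)-z(u^-)=V_k$, and put $\xi_k=(u^+-u^-)/V_k$. Then $\|\xi_k\|_\infty\le1$. With $z_k=z(u_k)$, define the thickness

$$v_k=\max_{u\in A_k}\big\|u-u_k-(z(u)-z_k)\xi_k\big\|_\infty.$$

We have $\delta/2\le v_k\le2V_k$. Project $A_k$ onto the plane of $z$ and a coordinate that attains this maximum. The projection contains two triangles, possibly degenerate, on opposite sides of the image of $[u^-,u^+]$, with total area at least $v_kV_k/2$.

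If $v_kV_k>\Lambda$, the half-cell therefore projects onto a set of area at least $\Lambda/8$ in some coordinate plane. Fix a point of that plane. The indices whose half-cells meet the fibre over it form an $(r-2,\delta/2)$-chain on the fibre. Integrating over each coordinate plane shows that there are $O(L_{r-2}(\delta/2)/\Lambda)$ such indices.

Split the remaining indices into $O(\log^3(1/\delta))$ classes. Within a class, the coordinate $z$ is common, $v/2<v_k\le v$, $V/2<V_k\le V$, and the volumes of the sections agree within a factor 2. Fix one class. It suffices to bound its size by

$$O\big(mvV/\delta^2+m^{3/2}L_r(\Delta)\big). \tag{A.6}$$

The functions $h_k$ still refer to the whole chain.

**Step 2: Neighbours.** Let $c_k$ be the centroid of $S_k$. Call an index $l>k$ of the class a *neighbour* of $k$ if $f_l(c_k)>f_k(c_k)-\Delta$.

For such $l$, the function $f_l-f_k$ is at most $\Delta$ on $S_k$ and at least $-\Delta$ at $c_k$. The standard centroid inclusion $S_k-c_k\subseteq-r(S_k-c_k)$ gives

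$$\|f_l-f_k\|_{S_k}\le(2r+1)\Delta. \tag{A.7}$$

Since $h_l\le h_k$, we get $D_l\le(2r+2)\Delta$ on $S_k$. Hence both $S_k$ and $S_l$ lie in $T=u_l+(2r+2)(S_l-u_l)$, and each occupies a constant fraction of its volume.

Any such subset $S$ of $T$ satisfies $\|\varphi\|_T\lesssim\|\varphi\|_S$ for affine $\varphi$. To see this, use John's theorem to choose affine coordinates in which $T$ lies between concentric balls of radii 1 and $r$. If $|\nabla\varphi|\le\|\varphi\|_T/(4r)$, then $|\varphi|\ge\|\varphi\|_T/2$ throughout $T$. Otherwise $S$ lies in a slab of width $8r\|\varphi\|_S/\|\varphi\|_T$, and its volume bounds this width from below.

Thus there is a constant $C_0\ge1$ such that, for every neighbour $l$ of $k$ and every affine $\varphi$,

$$C_0^{-1}\|\varphi\|_{S_k}\le\|\varphi\|_{S_l}\le C_0\|\varphi\|_{S_k}. \tag{A.8}$$

Put $\eta=1/(16C_0^2)$ and assume $m\ge8C_0^2$.

**Step 3: Windows.** Cut $[0,1]$ into consecutive intervals of length $(\eta\delta/v)^2$. According to their times, the indices of the class fall into $O(v^2/\delta^2)$ *windows*. In a window, let $f_*$ be the first function and $g_*$ its gradient. Every $k$ in the window has $\|g_k-g_*\|_1\le\eta\delta/v$.

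For such $k$, define an affine function of $z$ alone by

$$\lambda_k(z)=(f_k-f_*)(u_k)+(z-z_k)\langle g_k-g_*,\xi_k\rangle.$$

Then

$$(f_k-f_*-\lambda_k)(u)=\langle g_k-g_*,\,u-u_k-(z(u)-z_k)\xi_k\rangle.$$

This difference vanishes at $u_k$ and has absolute value at most $\eta\delta$ on $A_k$. Let

$$R_k=\big\{\lambda_k+s(z-z_k)-t:\ |s|\le\eta\delta/V,\ \ \delta/4\le t\le\delta/2\big\}.$$

In slope and intercept coordinates, $R_k$ has area $\eta\delta^2/(2V)$, and its slopes are $O(\delta/v)$ in absolute value. For $\lambda\in R_k$ with parameter $t$, (A.4) gives

$$|f_*+\lambda-f_k+t|\le2\eta(\delta+D_k)\quad\text{on }U. \tag{A.9}$$

Hence $f_*+\lambda\le h_k$ on $U$. On the other hand, $(f_*+\lambda)(u_k)=f_k(u_k)-t>h_{k+1}(u_k)$. The sets $R_k$ of one window are therefore pairwise disjoint.

**Step 4: Shallow indices.** Let $h^*=h_j$, where $j$ is the first index of the class in a later window. If there is none, let $h^*=-\infty$. Call $k$ *shallow* if $f_*+\lambda\le h^*+\Delta$ on $U$ for every $\lambda\in R_k$. Otherwise call it *deep*.

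If $k$ is shallow and $\lambda\in R_k$, then $\max_U(f_*+\lambda-h^*)\in(0,\Delta]$. For each slope, this confines the intercept to an interval of length $\Delta$ that does not depend on $k$. The shallow sets of one window thus have total area $O(\Delta\delta/v)$, so there are $O(mV/v)$ of them. Over all windows there are $O(mvV/\delta^2)$ shallow indices.

**Step 5: The deep neighbours of an index occupy $O(1)$ windows.** Fix $k$. Affine functions form a space of dimension $r+1$. By (A.7), the neighbours of $k$ can be split into $O(1)$ groups in which $\|f_l-f_{l'}\|_{S_k}\le\Delta/(4C_0)$.

Suppose $l<l'$ lie in one group and in different windows. Use the functions $f_*$ and $h^*$ of the window of $l$, and let $\lambda\in R_l$. By (A.9),

$$\|f_*+\lambda-f_l\|_{S_l}\le\delta+2\eta\Delta. \tag{A.10}$$

Transferring norms through $S_k$ by (A.8) gives

$$\|f_*+\lambda-f_{l'}\|_{S_{l'}}\le C_0^2(\delta+2\eta\Delta)+\Delta/4\le\Delta/2.$$

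By (A.5), $f_*+\lambda\le h_{l'}+\Delta\le h^*+\Delta$. So $l$ is shallow. The deep members of each group therefore lie in a single window.

**Step 6: One window holds $O(m^{3/2})$ neighbours.** Suppose that a window contains $n$ neighbours of $k$. Let $J$ be the projection of $S_k$ on the $z$-axis, and let $W$ be its length.

By (A.7), (A.8) and (A.10), every $\lambda$ in one of the sets $R_l$ of these neighbours satisfies $\|f_*+\lambda-f_k\|_{S_k}\lesssim\Delta$. Any two such functions differ by $O(\Delta)$ on $J$. They all lie in a region of area $O(\Delta^2/W)$, and disjointness gives

$$n\lesssim m^2V/W. \tag{A.11}$$

Next put $\bar\lambda_l=\lambda_l-\delta/4\in R_l$. If $l<l'$ are two of these neighbours and $u$ lies in the half-cell of $l$, then

$$(f_*+\bar\lambda_l)(u)\ge f_l(u)-\eta\delta-\delta/4\ge h_{l+1}(u)+\delta/8\ge(f_*+\bar\lambda_{l'})(u)+\delta/8.$$

So $\bar\lambda_l\ge\bar\lambda_{l'}+\delta/8$ on the $z$-projection of that half-cell, an interval of length at least $V/4$.

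Applying (A.8) to $\varphi=z-z(c_k)$ shows that these $n$ intervals lie within distance $O(W)$ of $J$. There the functions $\bar\lambda_l$ still differ by $O(\Delta)$. Each point therefore belongs to $O(m)$ of the intervals, and

$$n\lesssim mW/V. \tag{A.12}$$

Multiplying (A.11) and (A.12) gives $n\lesssim m^{3/2}$.

**Step 7: Deep indices.** By Steps 5 and 6, each index has $O(m^{3/2})$ deep neighbours. Repeatedly keep the smallest remaining deep index and delete its neighbours. The kept functions form an $(r,\Delta)$-chain with witnesses $c_k$. Hence there are $O(m^{3/2}L_r(\Delta))$ deep indices. Together with Step 4, this proves (A.6) and therefore (3.3).

**The case $r=1$.** Let $v_k$ be the length of $A_k$. Each point lies in at most $L_0(\delta/2)$ half-cells, so $O(L_0(\delta/2)/\Lambda)$ indices have $v_k>\Lambda$. Classify the others by $v_k$ and the length of $S_k$. Step 2 is unchanged.

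In Step 3, use the same windows, the constant $\lambda_k=(f_k-f_*)(u_k)$, and the interval of constants

$$R_k=[\lambda_k-\delta/2,\ \lambda_k-\delta/4].$$

Since $f_k-f_*-\lambda_k=(g_k-g_*)(u-u_k)$, both (A.9) and disjointness hold as before.

In Step 4, the shallow intervals of a window lie in one interval of length $\Delta$. There are $O(m)$ of them per window and $O(m\Lambda^2/\delta^2)$ in the class. Step 5 is unchanged. In Step 6, the intervals of the neighbours in one window lie in an interval of length $O(\Delta)$, so there are $O(m)$ of them. Step 7 then gives $O(mL_1(\Delta))$ deep indices, which proves (3.2). ∎

### Proof of Theorem 1

The lower bound follows from Lemmas 1 and 2. For the upper bound, let

$$\kappa_r^*=\limsup_{\delta\to0}\frac{\log L_r(\delta)}{\log(1/\delta)}\le2.$$

By Lemma 1, it suffices to prove $\kappa_r^*\le\kappa_r$. This holds for $r=0$. Fix $\varepsilon\in(0,1)$ and take $m=\delta^{-\varepsilon}$.

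For $r=1$, inequality (3.2) with $\Lambda=\delta^{1/3}$ gives

$$\kappa_1^*\le\max\{4/3+\varepsilon,\ \varepsilon+(1-\varepsilon)\kappa_1^*\}.$$

Thus either $\kappa_1^*\le4/3+\varepsilon$ or $\kappa_1^*\le1$. Letting $\varepsilon\to0$ gives $\kappa_1^*\le4/3$.

For $r\ge2$, assume $\kappa^*_{r-2}\le\kappa_{r-2}=2\kappa_r-2$. Inequality (3.3) with $\Lambda=\delta^{2-\kappa_r}$ gives

$$\kappa_r^*\le\max\{\kappa_r+\varepsilon,\ 3\varepsilon/2+(1-\varepsilon)\kappa_r^*\}.$$

Thus either $\kappa_r^*\le\kappa_r+\varepsilon$ or $\kappa_r^*\le3/2\le\kappa_r$. Letting $\varepsilon\to0$ completes the induction. ∎

### Proof of Corollary 1

Use the sequence from the first part of the proof of Lemma 1. By Lemma 2, we may take $N\ge\max\{\theta,2\}$. While the pool is not full, repeat $(x_k,+1)$ in block $k$ until it causes a mistake. Once the pool is full, present each remaining example once.

The initial vector, fitted to the first example, gives a positive score to every point of every pair. Each $(0,w_k)$ classifies all pairs correctly, by (A.1). By induction, a refit in block $k$ can occur only after both examples of pair $k+1$ have been observed, so it returns $(0,w_{k+1})$.

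If the pool is not full in block $k$, it contains $(0,w_k)$. This vector errs on $x_k$ and is sampled with a fixed positive probability until a mistake occurs. The repetition therefore ends almost surely, and each block adds a vector until the pool is full.

Since $\theta\le N$, the pool is full before block $N-1$ begins. It contains only the initial vector and vectors $(0,w_k)$ with $k<N$. Each of these errs on an example of the sequence. ∎
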